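# Sharp Convergence Rates of Accelerated Policy Gradient, With and Without Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Policy Gradient (APG) combines softmax policy gradient with Nesterov momentum and a restart test. Chen, Huang, Lee and Hsieh (2024) bounded its sub-optimality gap by $O(\log^2 t/t^2)$ for a prescribed step size, unique optimal actions, and almost every initial state distribution. We prove that the gap is $\Theta(1/t^2)$. This holds in every finite discounted MDP that has a suboptimal action, for every constant step size, every full-support initial distribution, and every momentum schedule $(t-1)/(t+\alpha-1)$ with $\alpha>1$. We also treat Nesterov's original method without restarts, whose convergence in MDPs was left open. It converges to the optimal value at the same rate from every initialization, provided that the step size is below a problem-dependent threshold. Finally, we determine the leading constant. When optimal actions are unique, both methods with step size $\eta$ satisfy
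$$t^2\cdot\text{gap}\;\longrightarrow\;\frac{2(\alpha-1)}{\eta}\,|\mathcal S|\Big(1-\frac1{|\mathcal A|}\Big),$$
whatever the rewards, transitions and discount factor. For $\alpha\le1$, the restart-free method can fail to converge to the optimum.

## 1. Introduction

Policy gradient (PG) methods solve reinforcement learning (RL) problems by gradient ascent on the expected return. For tabular softmax policies and exact gradients, their long-run behavior is well understood despite the non-concave objective. PG converges to the optimal value (Agarwal et al., 2021), and its gap is of order exactly $1/t$ for every constant step size (Mei et al., 2020; Liu et al., 2024).

Less is known once momentum is added. Chen et al. (2024) introduced APG, which takes the extrapolation step of Nesterov (1983) whenever that step does not lower the objective. They proved an $O(\log^2t/t^2)$ rate and attributed the logarithm to the unboundedness of the optimal softmax parameter. They gave no lower bound. For the method without restarts in general MDPs, they left open even whether the values converge (their Appendix H). This leads to the following question: *What is the exact convergence rate of Nesterov momentum in RL, and are restarts needed to attain it?*

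An answer has to overcome three difficulties. (i) *No finite optimum*: the usual analysis compares the iterates with a near-optimal parameter, whose squared norm is of order $\log^2t$. (ii) *No monotonicity*: without restarts the value can decrease, and the damping of order $1/t$ is too weak to absorb the errors in the usual discrete energy estimates. (iii) *Ties*: when several actions are optimal, their gradients need not have a fixed sign near the optimum, so restarts cannot be ruled out by a sign argument.

**Our Contributions.** Our analysis rests on one geometric fact: near each stationary value function, all policy gradients lie in a fixed pointed cone. For (i), the cone gives a Lyapunov function that needs no comparison point. For (ii), it lets us cancel the discretization error by adding a homogeneous function of the momentum to the energy. For (iii), it shows that a restart either lowers the Lyapunov function or occurs when the gap is already $O(1/t^2)$. The results are as follows.

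- APG has gap $\Theta(1/t^2)$ for every step size, every full-support initial distribution and every $\alpha>1$, with ties allowed (Theorems 1 and 2).
- Without restarts, the same holds in every MDP for sufficiently small step sizes, and in bandits for all step sizes.
- We compute the limit of $t^2$ times the gap. For the restart-free method this needs no further assumption. For APG it holds, in particular, when optimal actions are unique (Theorem 3).
- The condition $\alpha>1$ is necessary for the restart-free method (Proposition 1).

## 2. Related Work

**Table 1.** Rates for tabular softmax policies with exact gradients and constant or nearly constant step sizes. In every row the initial distribution $\mu$ has full support. NAPG is APG without restarts.

| Algorithm | Step size | Further restrictions | Gap | Reference |
|---|---|---|---|---|
| PG | any | none | $\Theta(1/t)$ | Liu et al. (2024) |
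| NAPG, $\alpha=3$ | prescribed | bandits | $\tilde O(1/t^2)$ | Chen et al. (2023; 2024) |
| APG, $\alpha=3$ | $\eta=(1-\gamma)^3/16$ | unique optimal actions, a.e. $\mu$ | $O(\log^2t/t^2)$ | Chen et al. (2024) |
| APG, $\alpha>1$ | any | none | $\Theta(1/t^2)$ | Theorem 2 |
| APG, $\alpha>1$ | any | unique optimal actions | exact constant | Theorem 3 |
| NAPG, $\alpha>1$ | small (any in bandits) | none | $\Theta(1/t^2)$, exact constant | Theorems 2, 3 |

**Policy Gradient.** Agarwal et al. (2021) exclude suboptimal limits of PG by tracking sums of logits. Chen et al. (2024) extend this argument to momentum, using the finiteness of the set of stationary value functions. Our Lemma 1(i), Lemma 6 and the last step in the proof of Theorem 1 adapt their arguments. Lemma 2 is a third-order version of the non-uniform smoothness of Mei et al. (2021). Improvement under arbitrary step sizes (Lemma 3) appears in Liu et al. (2024) and, qualitatively, in Chen et al. (2024). Wang et al. (2025) study the $1/t$ asymptotics of action probabilities without momentum, and compare the variables $e^{-\theta(s,a)}$ as we do in Appendix C.2.

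**Acceleration Methods for RL.** Linear rates are available if the gradient is normalized (Mei et al., 2021), preconditioned (Liu et al., 2024), or multiplied by unbounded step sizes (Chen et al., 2024; Lu et al., 2024). Nesterov extrapolation has also been combined with policy mirror descent (arXiv:2612.41057). Our subject is momentum applied to the plain gradient with bounded step sizes. In this setting, the rate of Chen et al. (2024) is the best we know of.

**Nesterov's Accelerated Gradient.** Su et al. (2016) model the method by the equation $\ddot x+(\alpha/t)\dot x+\nabla f(x)=0$. For convex $f$ and $\alpha<3$, the general rate is $O(t^{-2\alpha/3})$ (Attouch et al., 2019). Restart tests based on function values are studied by O'Donoghue and Candès (2015). The discrete method contains an implicit Hessian damping (Alecsa et al., 2019; Shi et al., 2022), which in continuous time dissipates energy even without convexity (Alvarez et al., 2002). The uncorrected energy in Appendix B.1 is a discrete form of that idea. Our description of the logits as a multiple of $\log t$ plus a bounded term parallels that of Soudry et al. (2018) for gradient descent on separable data.

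## 3. Preliminaries

**Markov Decision Processes.** We consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in[0,1)$. A policy $\pi$ has value vector $V^\pi$, action values $Q^\pi$ and advantages $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. Stars denote the optimal quantities. For a state distribution $\rho$, let $V^\pi(\rho)=\sum_s\rho(s)V^\pi(s)$ and
$$D^\pi_\rho(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid s_0\sim\rho,\pi)\in\Big[\rho(s),\frac1{1-\gamma}\Big].$$
The visitation distribution is $d^\pi_\rho=(1-\gamma)D^\pi_\rho$. These quantities are smooth functions on the compact set of all policies. The performance difference lemma (Kakade and Langford, 2002) states that
$$V^{\pi'}(\rho)-V^\pi(\rho)=\sum_{s,a}D_\rho^{\pi'}(s)\,\pi'(a|s)\,A^\pi(s,a).\tag{1}$$

Let $\Delta(s,a)=-A^*(s,a)\ge0$. The set of suboptimal actions at $s$ is $\mathcal B_s=\{b:\Delta(s,b)>0\}$, and $n_s=|\mathcal B_s|$. We assume that $n_s\ge1$ for some $s$, since otherwise every policy is optimal.

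**Softmax Parameterization.** Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and write $V^\theta,A^\theta,D^\theta_\rho$ for the quantities of $\pi_\theta$. Fix a distribution $\mu$ with $\min_s\mu(s)>0$. The objective is $J(\theta)=V^\theta(\mu)$. Its gradient $g=\nabla J$ is given by (Agarwal et al., 2021)
$$g(\theta)(s,a)=D^\theta_\mu(s)\,\pi_\theta(a|s)\,A^\theta(s,a).\tag{2}$$
In particular, $g$ is bounded and $\sum_ag(\theta)(s,a)=0$. By (1),
$$V^*(\rho)-V^\theta(\rho)=\sum_s\sum_{b\in\mathcal B_s}D_\rho^\theta(s)\,\pi_\theta(b|s)\,\Delta(s,b).\tag{3}$$
The gap is $\delta(\theta)=V^*(\mu)-J(\theta)>0$.

**Notations.** Norms are Euclidean. The letters $c,C$ denote positive constants that do not depend on $t$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

## 4. Methodology

### 4.1 Accelerated Policy Gradient

Fix $\alpha>0$ and $\eta>0$. We use the momentum coefficients $\beta_t=\frac{t-1}{t+\alpha-1}$ for $t\ge1$. The step sizes $(\eta_t)_{t\ge0}$ are any nondecreasing sequence with $\frac{t+1}{t+2}\eta\le\eta_t\le\eta$, for instance $\eta_t\equiv\eta$.

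> **Algorithm 1 (APG and NAPG).** Choose any $\theta_0$ and set $\omega_0=\theta_0$. For $t=0,1,\dots$, compute
> $$\theta_{t+1}=\omega_t+\eta_t\,g(\omega_t),\qquad \varphi_{t+1}=\theta_{t+1}+\beta_{t+1}(\theta_{t+1}-\theta_t).$$
> **NAPG** sets $\omega_{t+1}=\varphi_{t+1}$.
>
> **APG** sets $\omega_{t+1}=\varphi_{t+1}$ if $J(\varphi_{t+1})\ge J(\theta_{t+1})$. Otherwise it *restarts* at time $t+1$ and sets $\omega_{t+1}=\theta_{t+1}$.

Theorem 2 of Chen et al. (2024) concerns APG with $\alpha=3$ and $\eta_t=\frac{t+1}{t+2}\cdot\frac{(1-\gamma)^3}{16}$.

We abbreviate $g_t=g(\omega_t)$ and $\delta_t=\delta(\theta_t)$. The velocity is $v_t=\theta_t-\theta_{t-1}$ and the momentum is $m_t=\omega_t-\theta_t$. Both algorithms satisfy $m_0=m_1=0$ and
$$v_{t+1}=m_t+\eta_tg_t,\qquad m_{t+1}=\hat\beta_{t+1}v_{t+1},\qquad\omega_{t+1}-\omega_t=m_{t+1}+\eta_tg_t,\tag{4}$$
where $\hat\beta_t=0$ at a restart and $\hat\beta_t=\beta_t$ otherwise. At each state, the coordinates of $m_t$ sum to zero and the sum of the logits is constant in $t$.

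### 4.2 A Motivating Example

The following heuristic suggests the answer and is not used in the proofs. Take two arms with reward difference $\Delta$, let $\gamma=0$, and let $x$ be the difference of the logits. For large $x$ the gap is about $\Delta e^{-x}$, and the continuous-time model reads
$$\ddot x+\frac\alpha t\dot x=2\eta\Delta e^{-x}.$$
Substituting $x=2\log t+\text{const}$ gives $\Delta e^{-x}=(\alpha-1)/(\eta t^2)$. The parameter diverges logarithmically, yet the gap contains no logarithm. This solution exists only when $\alpha>1$.

## 5. Convergence Analysis

This section states the results. The proofs are in Appendices A–D.

### 5.1 Asymptotic Convergence

Let $\mathcal W$ be the finite set of value vectors of deterministic policies. It contains $V^*$.

**Lemma 1 (Gradient Cones).** *There are constants $C,\varepsilon_0>0$ and vectors $(z_W)_{W\in\mathcal W}$, depending only on the MDP and $\mu$, such that for all $\theta$:*

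(i) $\min_{W\in\mathcal W}\|V^\theta-W\|\le C\|g(\theta)\|$;

(ii) *if $\|V^\theta-W\|\le2\varepsilon_0$, then $\langle g(\theta),z_W\rangle\ge2\|g(\theta)\|$.*

By (ii), gradients collected near one stationary value cannot cancel inside the momentum.

**Theorem 1 (Asymptotic Convergence).** *There is $\eta_0>0$, depending only on the MDP and $\mu$, with the following property. Let $\alpha>1$, let $\theta_0$ be arbitrary, and consider one of these settings:*

- **(S1)** *APG with any $\eta>0$;*
- **(S2)** *NAPG with $\eta\le\eta_0$;*
- **(S3)** *NAPG with any $\eta>0$, when $|\mathcal S|=1$.*

*Then $V^{\theta_t}(s)\to V^*(s)$ for every $s\in\mathcal S$.*

**Proposition 1 (The Damping Threshold).** *Let $0<\alpha\le1$ and $\eta>0$. In the bandit with $\gamma=0$ and rewards $(1,\frac12,0)$, there is an initialization from which the probability of the optimal arm under NAPG tends to $0$.*

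### 5.2 Convergence Rate

**Theorem 2 (Sharp Convergence Rate).** *In each setting of Theorem 1, there are $c,C>0$ such that*
$$\frac c{t^2}\le V^*(\mu)-V^{\theta_t}(\mu)\le\frac C{t^2}\qquad\text{for all }t\ge1.$$
*More precisely, each state $s$ with $n_s\ge1$ has a nonempty set $\mathcal K_s$ of optimal actions, of size $k_s$, such that*
$$\theta_t(s,a)=2u(s,a)\log t+O(1),\qquad u(s,a)=\begin{cases}\ \ \,n_s/(k_s+n_s),&a\in\mathcal K_s,\\-k_s/(k_s+n_s),&a\in\mathcal B_s,\\ \ \ \,0,&\text{otherwise.}\end{cases}\tag{5}$$
*Consequently, $\pi_{\theta_t}(b|s)\asymp t^{-2}$ for every $b\in\mathcal B_s$, and $V^*(\rho)-V^{\theta_t}(\rho)=O(t^{-2})$ for every $\rho$.*

**Theorem 3 (The Leading Constant).** *Consider a setting of Theorem 1. In (S1), assume also that at each state all optimal actions have the same transition probabilities. Then*
$$\lim_{t\to\infty}t^2\big(V^*(\mu)-V^{\theta_t}(\mu)\big)=\frac{2(\alpha-1)}\eta\sum_{s:\,n_s\ge1}\frac{k_sn_s}{k_s+n_s}.$$
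*If every state has a unique optimal action, then the extra assumption holds, and for every $\rho$,*
$$\lim_{t\to\infty}t^2\big(V^*(\rho)-V^{\theta_t}(\rho)\big)=\frac{2(\alpha-1)}\eta\Big(1-\frac1{|\mathcal A|}\Big)\sum_s\frac{d_\rho^{\pi^*}(s)}{d_\mu^{\pi^*}(s)}.\tag{6}$$

**Remark 1.** With the parameters of Chen et al. (2024), the limit (6) is at most $64|\mathcal S|(1-\gamma)^{-4}\|d^{\pi^*}_\rho/\mu\|_\infty$. The leading term of their bound on $t^2$ times the gap is this quantity multiplied by $8\log^2t$.

**Remark 2.** Ties can change the constant. For the rewards $(1,1,0)$ and $\theta_0=0$, symmetry gives $k_s=2$, so the limit is $4(\alpha-1)/(3\eta)$. Under the hypotheses of Theorem 3, the limit under $\mu$ never exceeds $(\alpha-1)|\mathcal S||\mathcal A|/(2\eta)$.

**Remark 3.** Like the bound of Chen et al. (2024), these results do not control the initial transient. The constants in Theorem 2 may depend on the MDP, $\mu$, $\alpha$, the step sizes and $\theta_0$. For PG, the transient can be exponentially long (Li et al., 2023). Thus (6) does not imply that a larger $\eta$ or a smaller $\alpha$ is better at a given finite time.

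## 6. Concluding Remarks

With constant step sizes, Nesterov momentum turns the $\Theta(1/t)$ rate of softmax PG into $\Theta(1/t^2)$. This requires neither unique optimal actions nor, for small step sizes, restarts. Two questions remain open. We do not know whether NAPG converges in every MDP for a step size independent of the rewards and transitions. We also do not know whether APG can restart infinitely often when tied optimal actions have different transitions. In that case Theorem 2 gives the order of the gap, but we have not determined its constant.

# Appendix

## A. Supporting Lemmas

### A.1 Useful Properties of Softmax Parameterization

In this subsection, constants are uniform in $\theta$. Unless stated otherwise, they depend only on the MDP and $\mu$.

**Lemma 2 (Relative Smoothness).** *Let $\|h\|\le R$. With constants that may also depend on $R$,*
$$\|\nabla^jV^{\theta+h}(s)\|\le C\|g(\theta)\|\qquad(j=1,2,3;\ s\in\mathcal S).$$
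*In particular, $\|V^{\theta+h}-V^\theta\|+\|g(\theta+h)-g(\theta)\|\le C\|g(\theta)\|\|h\|$. Moreover, $\pi_{\theta+h}(a|s)\asymp\pi_\theta(a|s)$ and $\delta(\theta+h)\asymp\delta(\theta)$.*

*Proof.* By (1),
$$V^{\theta+h}(\rho)-V^\theta(\rho)=\sum_{s,a}\pi_\theta(a|s)A^\theta(s,a)\cdot\frac{D^{\theta+h}_\rho(s)\,e^{h(s,a)}}{\sum_{a'}\pi_\theta(a'|s)e^{h(s,a')}}.\tag{7}$$
The first factor is $O(\|g(\theta)\|)$ by (2) and does not depend on $h$. The fraction is a smooth function of $(\pi_\theta,h)$ on the compact set of all policies times $\{\|h\|\le R\}$, so its derivatives in $h$ are bounded. Differentiating proves the first claim. The last claims follow from $e^{-2R}\le\pi_{\theta+h}(a|s)/\pi_\theta(a|s)\le e^{2R}$ and (3). ∎

**Lemma 3 (Sign-Aligned Steps).** *If $h(s,a)A^\theta(s,a)\ge0$ for all $s,a$, then $J(\theta+h)\ge J(\theta)$. Moreover, $J(\theta_{t+1})\ge J(\omega_t)+c\|g_t\|^2$, where $c$ may also depend on $\eta$.*

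*Proof.* Since $\sum_a\pi_\theta(a|s)A^\theta(s,a)=0$, we may replace $e^{h(s,a)}$ by $e^{h(s,a)}-1$ in the numerator of (7). Every term is then nonnegative. For $\theta=\omega_t$, $\rho=\mu$ and the bounded vector $h=\eta_tg_t$, the $(s,a)$ term is at least $c\,g_t(s,a)^2$. ∎

*Proof of Lemma 1.* (i) Choose a most likely action $a_s$ at each state. Then $\pi_\theta(a_s|s)\ge1/|\mathcal A|$, so $|A^\theta(s,a_s)|\le C\|g(\theta)\|$ by (2). Apply (1) with $\pi=\pi_\theta$ and with $\pi'$ the deterministic policy $s\mapsto a_s$.

(ii) Let $A^W$ be the advantage function of a deterministic policy with value $W$. Let $p$ be the sum of $\pi_\theta(a|s)$ over the pairs with $A^W(s,a)\ne0$. By (1), $\|V^\theta-W\|\le Cp$. Hence $\|A^\theta-A^W\|\le Cp$, and (2) gives $\|g(\theta)\|\le Cp$.

Choose $\varepsilon_0$ so small that $\|V^\theta-W\|\le2\varepsilon_0$ implies $A^\theta(s,a)/A^W(s,a)\ge\frac12$ on those pairs. Then $\langle g(\theta),\operatorname{sgn}A^W\rangle\ge cp$, with the convention $\operatorname{sgn}0=0$. Take $z_W$ to be a large multiple of $\operatorname{sgn}A^W$. ∎

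The next lemma provides the functions that will cancel discretization errors.

**Lemma 4 (Correctors).** *For $W\in\mathcal W$ and $j\in\{2,3\}$, there is a function $G_{W,j}$ that is positively homogeneous of degree $j+1$, satisfies $|G_{W,j}(m)|\le C\|m\|^{j+1}$, and obeys*
$$G_{W,j}(m+h)-G_{W,j}(m)\ge c_0\|h\|\|m\|^j\qquad\text{whenever }\langle h,z_W\rangle\ge2\|h\|,$$
*where $c_0>0$ is a constant.*

*Proof.* Let $\phi(x)=x|x|^j$ and $y\ge0$. On at least one third of the interval $[x,x+y]$, the modulus of the argument is at least $|x|/2$. Integrating $\phi'$ therefore gives $\phi(x+y)-\phi(x)\ge2^{-j}y|x|^j$. With $(e_i)$ the standard basis, define
$$G_{W,j}(m)=\sum_i\big[\phi(\langle m,z_W+e_i\rangle)+\phi(\langle m,z_W-e_i\rangle)\big].$$
The claim follows from $\langle h,z_W\pm e_i\rangle\ge\|h\|$ and $\max_\pm|\langle m,z_W\pm e_i\rangle|\ge|\langle m,e_i\rangle|$. ∎

Let $\sigma=\operatorname{sgn}A^*$, which equals $-1$ on suboptimal pairs and $0$ elsewhere. Let $\ell_s(\theta)=\log\sum_ae^{\theta(s,a)}$ and $\ell=\sum_s\ell_s$. The function $\ell$ is convex, with $\nabla\ell(\theta)=\pi_\theta$.

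**Lemma 5 (Structure of the Gap).** *For every $\theta$, writing $\delta=\delta(\theta)$,*
$$g(\theta)(s,a)=D^\theta_\mu(s)\,\pi_\theta(a|s)\big(-\Delta(s,a)+O(\delta)\big),\qquad\langle g(\theta),\sigma\rangle=\delta+O(\delta^2).\tag{8}$$
*Hence $\|g(\theta)\|\le C\delta$, and $\langle g(\theta),\sigma\rangle\asymp\|g(\theta)\|\asymp\delta$ when $\delta$ is small. Moreover,*
$$\nabla^2\delta(\theta)\succeq-C\,\delta(\theta)\,\nabla^2\ell(\theta).\tag{9}$$

*Proof.* We have $0\le V^*(s)-V^\theta(s)\le\delta/\mu(s)$, so $A^\theta=-\Delta+O(\delta)$. By (3), each suboptimal action has probability $O(\delta)$. Now (8) and its consequences follow from (2) and (3).

For (9), use (3) to write $\delta=\sum_s\sum_{b\in\mathcal B_s}\Delta(s,b)e^{f_{s,b}}$, where
$$f_{s,b}=\log D^\theta_\mu(s)+\theta(s,b)-\ell_s(\theta).$$
Since $\nabla^2e^f\succeq e^f\nabla^2f$, it suffices to show that $\nabla^2f_{s,b}\succeq-C\nabla^2\ell$.

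Differentiate in a direction $h$. Let $\bar h_s$ and $\mathrm{Var}_s$ be the mean and variance of $h(s,\cdot)$ under $\pi_\theta(\cdot|s)$. Then
$$\ddot\ell_s=\mathrm{Var}_s,\qquad\dot\pi=\pi\,(h-\bar h_s),\qquad\ddot\pi=\pi\big((h-\bar h_s)^2-\mathrm{Var}_s\big).$$
Thus $\|\dot\pi\|^2+\|\ddot\pi\|\le C\ddot\ell$. The function $\log D^\pi_\mu(s)$ has bounded first and second derivatives in $\pi$. Its second derivative along $h$ is therefore $O(\ddot\ell)$, as required. ∎

### A.2 Useful Properties of the Momentum

From here until Appendix D, we assume $\alpha>1$. For $t\ge1$, put $\Gamma_t=\prod_{j=1}^{t-1}(1+\alpha/j)\asymp t^\alpha$, so that $\beta_{t+1}=\Gamma_t/\Gamma_{t+1}$. Suppose that $t_0\ge1$, $m_{t_0}=0$, and no restart occurs at times $t_0+1,\dots,t$. Unrolling (4) gives
$$v_{t+1}=\sum_{j=t_0}^t\frac{\Gamma_j}{\Gamma_t}\,\eta_jg_j.\tag{10}$$
Regardless of restarts, $\|v_{t+1}\|\le\eta\sum_{j=1}^t(\Gamma_j/\Gamma_t)\|g_j\|$.

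**Lemma 6.** *Both algorithms have the following properties.*

(i) *Let $f$ be linear with $f(g_t)\le0$ for all large $t$. Then $f(\theta_t)$ converges in $[-\infty,\infty)$, and $f(\omega_t)\le f(\theta_t)+C$.*

(ii) *Suppose that $A^{\omega_t}(s,a_+)\ge\max\{0,A^{\omega_t}(s,a)\}$ for all $t\ge T\ge1$. Then either $\theta_t(s,a)-\theta_t(s,a_+)$ is bounded below, or $\omega_t(s,a)\le\omega_t(s,a_+)$ for all large $t$.*

*Proof.* (i) For large $t$, the positive parts satisfy $f(v_{t+1})_+\le\beta_tf(v_t)_+$. Hence $f(v_t)_+=O(t^{-\alpha})$, which is summable. Both claims follow.

(ii) Let $y_t=\theta_t(s,a)-\theta_t(s,a_+)$. If $y_t>\min\{0,y_{t-1}\}$ for all $t\ge T$, then $y_t$ is bounded below. Otherwise, $y_t\le\min\{0,y_{t-1}\}$ for some $t\ge T$. At this time,
$$\omega_t(s,a)-\omega_t(s,a_+)=y_t+\hat\beta_t(y_t-y_{t-1})\le y_t\le0.$$
By (2), $g_t(s,a)\le g_t(s,a_+)$, and so $y_{t+1}\le\min\{0,y_t\}$. Induction gives the second alternative. ∎

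## B. Asymptotic Convergence

### B.1 Bounded Momentum and Vanishing Gradients

**Lemma 7.** *For a suitable $\eta_0$ depending only on the MDP and $\mu$, each of (S1)–(S3) implies that $\sup_t\|m_t\|<\infty$ and $g_t\to0$. In (S1), moreover,*
$$\sup_{N\ge1}\ \sum_{t=N}^{2N}\|g_t\|<\infty.\tag{11}$$

*Proof for (S1).* By Lemma 3 and the restart test,
$$J(\omega_{t+1})\ge J(\theta_{t+1})\ge J(\omega_t)+c\|g_t\|^2.$$
Thus $J(\omega_t)$ increases to a limit $J_\infty$, and $g_t\to0$.

By Lemma 1(i), $J(\omega_t)$ lies within $C\|g_t\|$ of the finite set $\{\langle\mu,W\rangle:W\in\mathcal W\}$. Therefore $J_\infty$ belongs to this set and is eventually its nearest point to $J(\omega_t)$. So $x_t=J_\infty-J(\omega_t)$ satisfies $x_t\le C\|g_t\|$ and $x_t-x_{t+1}\ge cx_t^2$ for large $t$. It follows that $x_t=O(1/t)$, and hence $\sum_{t\ge N}\|g_t\|^2=O(1/N)$.

The Cauchy–Schwarz inequality now gives (11). Splitting the bound below (10) into dyadic blocks gives $\|v_{t+1}\|\le C\sum_{i\ge0}2^{-i\alpha}$. ∎

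*Proof for (S2).* In this proof, constants depend only on the MDP and $\mu$, and $\eta\le1$ is small in terms of them. Let $R^2=2+2/(1-\gamma)$. We prove by induction that $\|m_t\|\le R\sqrt\eta$.

Assume this bound up to time $t$, and abbreviate
$$g=g_t,\quad g'=g_{t+1},\quad m=m_t,\quad v=v_{t+1},\quad\epsilon=1-\beta_{t+1},\quad m'=(1-\epsilon)v.$$
Let $h=\omega_{t+1}-\omega_t=m'+\eta_tg$. The vectors $v,m',h$ all have norm $O(\sqrt\eta)$.

*Step 1: an energy with a cubic error.* Define
$$E_t=-J(\omega_t)+\frac{\|m_t\|^2}{2\eta_t}+\frac12\langle g_t,m_t\rangle.$$
The trapezoid rule and Lemma 2 give
$$J(\omega_{t+1})-J(\omega_t)=\tfrac12\langle g+g',h\rangle+O(\|g\|\|h\|^3).$$
We also have $\|m'\|^2/\eta_{t+1}\le(1-\epsilon)\|v\|^2/\eta_t$ and $\|v\|^2-\|m\|^2=\eta_t\langle g,v+m\rangle$. Combining these relations yields
$$E_{t+1}-E_t\le-\frac{\eta_t}2\langle g+g',g\rangle+\frac\epsilon2\langle g,v\rangle-\frac{\epsilon\|v\|^2}{2\eta_t}+C\|g\|\|h\|^3.$$
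We now use the three estimates
$$\|g'-g\|\le C\sqrt\eta\,\|g\|,\qquad\tfrac12\langle g,v\rangle\le\frac{\eta_t\|g\|^2}4+\frac{\|v\|^2}{4\eta_t},\qquad\|h\|^3\le C\big(\|m\|^3+\eta^3\|g\|^3\big).$$
For small $\eta$ and a constant $C_1$, they give
$$E_{t+1}-E_t\le-\frac\eta4\|g\|^2-\frac{\epsilon\|v\|^2}{4\eta}+C_1\|g\|\|m\|^3.\tag{12}$$

*Step 2: cancelling the error.* Let $\psi$ equal $1$ on $[0,\varepsilon_0]$, equal $0$ on $[2\varepsilon_0,\infty)$, and be linear in between. Put $\chi_W(\theta)=\psi(\|V^\theta-W\|)$. We claim that
$$\sum_W\chi_W(\omega_t)\ge1-C\|g\|,\qquad|\chi_W(\omega_{t+1})-\chi_W(\omega_t)|\le C\|g\|^2\|h\|.\tag{13}$$
We may shrink $\varepsilon_0$ so that distinct elements of $\mathcal W$ are more than $4\varepsilon_0$ apart. If $\|g\|$ is below a small constant, then Lemmas 1(i) and 2 place $V^{\omega_t}$ and $V^{\omega_{t+1}}$ within $\varepsilon_0$ of the same element of $\mathcal W$. In that case the sum equals $1$ and no $\chi_W$ changes. Otherwise $\|g\|\ge c$. Then the first claim is trivial, and the second follows from Lemma 2 because $\|g\|\le\|g\|^2/c$.

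Write $G_W=G_{W,3}$ and define $\mathcal G_t=\sum_W\chi_W(\omega_t)G_W(m_t)$. Its increment is
$$\begin{aligned}\mathcal G_{t+1}-\mathcal G_t={}&\sum_W\big[\chi_W(\omega_{t+1})-\chi_W(\omega_t)\big]G_W(m')\\&+\sum_W\chi_W(\omega_t)\big[G_W(m')-G_W(v)\big]+\sum_W\chi_W(\omega_t)\big[G_W(v)-G_W(m)\big].\end{aligned}$$
By (13), the first sum is at least $-C\eta^{5/2}\|g\|^2$. By homogeneity, the second is at least $-C\epsilon\|v\|^4$. By Lemmas 1(ii) and 4 and by (13), the third is at least $c_0\eta_t\|g\|\|m\|^3(1-C\|g\|)$. Hence
$$\mathcal G_{t+1}-\mathcal G_t\ge\frac{c_0\eta}2\|g\|\|m\|^3-C\eta^{5/2}\|g\|^2-C\eta\,\epsilon\|v\|^2.$$
Set $H_t=E_t-\frac{2C_1}{c_0\eta}\mathcal G_t$. Together with (12), the last inequality gives, for small $\eta$,
$$H_{t+1}-H_t\le-\Big(\frac\eta4-C\eta^{3/2}\Big)\|g\|^2-\Big(\frac1{4\eta}-C\Big)\epsilon\|v\|^2\le-\frac\eta8\|g_t\|^2.\tag{14}$$

*Step 3: closing the induction.* Inequality (14) holds at all times up to $t$, so $H_{t+1}\le H_0=-J(\theta_0)\le0$. On the other hand,
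$$H_{t+1}\ge-\frac1{1-\gamma}+\frac{\|m_{t+1}\|^2}{2\eta}-C\sqrt\eta.$$
If $C\sqrt\eta\le1$, this yields $\|m_{t+1}\|\le R\sqrt\eta$ and completes the induction. The same inequality bounds $H_t$ from below, so (14) gives $\sum_t\|g_t\|^2<\infty$. ∎

*Proof for (S3).* We omit the state. Here $A^\theta(a)=r(a)-\sum_{a'}\pi_\theta(a')r(a')$. Every optimal action $a$ has $g_t(a)\ge0$, so $m_t(a)\ge0$ and both $\theta_t(a)$ and $\omega_t(a)$ are nondecreasing. Fix an optimal action $a^*$. We claim that
$$\varrho_t(b):=e^{\omega_t(b)-\omega_t(a^*)}\to0\qquad\text{for every suboptimal }b.$$

Suppose not, and let $b$ be a counterexample of least reward. Let $P_t$ be the total probability under $\omega_t$ of the actions with reward above $r(b)$. Actions with reward below $r(b)$ have probability $o(P_t)$, so $A^{\omega_t}(b)\le-cP_t$ for large $t$. By Lemma 6(i), $\omega_t(a)$ is bounded above whenever $r(a)\le r(b)$. Hence $P_t\ge c$.

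Since $\varrho_t(b)\not\to0$, the sequence $\omega_t(a^*)$ is bounded and the limit of $\theta_t(b)$ is finite. Thus $\omega_t(b)$ is bounded, and eventually $g_t(b)\le-c/Z_t$, where $Z_t=\sum_ae^{\omega_t(a)}$. Summing (10) gives
$$\theta_N=\theta_1+\sum_{j=1}^{N-1}\Big(\sum_{t=j}^{N-1}\frac{\Gamma_j}{\Gamma_t}\Big)\eta_jg_j.\tag{15}$$
As $N\to\infty$, the inner sum increases to a limit of order $j$. Since $\theta_N(b)$ is bounded, monotone convergence gives $\sum_jj/Z_j<\infty$.

Now apply Lemma 6(ii) to any action $a$, with $a_+=a^*$. In the first alternative, $\theta_t(a)$ is bounded below. In the second, $|g_t(a)|\le C/Z_t$, so $\theta_t(a)$ is bounded by (15). The logits have constant sum, so all of them are bounded. Then $Z_t$ is bounded, which contradicts $\sum_jj/Z_j<\infty$. This proves the claim, and with it $g_t\to0$.

For suboptimal $b$ and large $t$, we now have
$$-C\varrho_t(b)\le g_t(b)\le0,\qquad\varrho_{t+1}(b)\le\varrho_t(b)\,e^{m_{t+1}(b)}.$$
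The sign of $g_t(b)$ bounds $m_t(b)$ from above. On any run of consecutive times with $m_t(b)<-1$, the sequence $\varrho_t(b)$ decays geometrically, so the sum of $|g_t(b)|$ over the run is at most $C$. By (4), $m_t(b)$ is therefore also bounded below. The optimal coordinates of $m_t$ are nonnegative and all coordinates sum to zero, so $m_t$ is bounded. ∎

### B.2 Putting Everything Together

*Proof of Theorem 1.* By Lemmas 7 and 2, $V^{\omega_{t+1}}-V^{\omega_t}\to0$ and $V^{\theta_t}-V^{\omega_t}\to0$. By Lemma 1(i), the distance from $V^{\omega_t}$ to the finite set $\mathcal W$ tends to zero. Hence $V^{\omega_t}$ and $V^{\theta_t}$ converge to a single $W\in\mathcal W$. By (1), it suffices to show that $A^W\le0$.

Suppose that $A^W(s,a_+)>0$, and omit $s$ from the notation. By Lemma 6(i), $\theta_t(a)$ is bounded below whenever $A^W(a)>0$. Since $g_t\to0$, we have $\pi_{\omega_t}(a_+)\to0$, and therefore $\max_a\omega_t(a)\to\infty$.

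Let $B$ be the set of actions $a\ne a_+$ for which $\theta_t(a)$ is bounded below. An action $a\notin B\cup\{a_+\}$ falls into one of two cases.

- If $A^W(a)<0$, then $\omega_t(a)\to-\infty$ by Lemma 6(i), so $\pi_{\omega_t}(a)=o(\pi_{\omega_t}(a_+))$.
- If $A^W(a)=0$, then $A^{\omega_t}(a)\to0$, and Lemma 6(ii) gives $\pi_{\omega_t}(a)\le\pi_{\omega_t}(a_+)$ for large $t$.

In both cases, $g_t(a)=o(g_t(a_+))$ and $\pi_{\omega_t}(a)\to0$. So the largest logit eventually belongs to an action in $B$. Since $m_t$ is bounded, it follows that $\sum_{a\in B}\theta_t(a)\to\infty$.

However, $\sum_{a\in B}g_t(a)=-(1+o(1))\,g_t(a_+)<0$ for large $t$. By Lemma 6(i), $\sum_{a\in B}\theta_t(a)$ is bounded above, a contradiction. ∎

## C. Convergence Rate

Throughout this appendix we work in a setting of Theorem 1, and constants may depend on the trajectory. Since $m_t$ is bounded and $\delta_t\to0$, Lemmas 2 and 5 give, for large $t$,
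$$\langle g_t,\sigma\rangle\asymp\|g_t\|\asymp\delta(\omega_t)\asymp\delta_t\asymp\delta_{t+1}.\tag{16}$$
The bound (11) now holds for NAPG as well. To see this, pair (10) with $\sigma$ for $t_0=1$ and $t=2N$, and use (16) and the boundedness of $v_t$.

### C.1 The Upper Bound

**Lemma 8.** $m_t\to0$.

*Proof.* Let
$$U_t=\langle\pi_{\omega_t}-\pi_{\theta_t},m_t\rangle=\int_0^1\nabla^2\ell(\theta_t+xm_t)[m_t,m_t]\,dx\ge0.$$
We first show that $\sum_{t=N}^{2N}U_t\le C$. By (4),
$$\|m_{t+1}-m_t\|\le\eta\|g_t\|+\|v_{t+1}\|-\|m_{t+1}\|\le2\eta\|g_t\|+\|m_t\|-\|m_{t+1}\|.$$
So (11) gives $\sum_{t=N}^{2N}\|m_{t+1}-m_t\|\le C$. Since $U_t=\langle\pi_{\theta_{t+1}}-\pi_{\theta_t},m_t\rangle+O(\|g_t\|)$, summation by parts gives the desired bound.

Taylor's formula at $\omega_t$ and (9) give $\delta(\omega_t)+\langle g_t,m_t\rangle\le\delta_t+C\delta_tU_t$. Also, $\delta_{t+1}\le\delta(\omega_t)$ by Lemma 3. With $\mathcal E_t=\delta_t+\|m_t\|^2/(2\eta_t)$, we obtain
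$$\delta_{t+1}+\frac{\|v_{t+1}\|^2}{2\eta_t}\le\mathcal E_t+C\delta_t\big(U_t+\|g_t\|\big).$$
Since $\|m_{t+1}\|^2\le\beta_{t+1}\|v_{t+1}\|^2$ and $1-\beta_{t+1}\le\alpha/t$, it follows that
$$\mathcal E_{t+1}\le\beta_{t+1}\mathcal E_t+\epsilon_t,\qquad\epsilon_t=C\delta_t\big(U_t+\|g_t\|+1/t\big).$$
Because $\delta_t\to0$, we have $\sum_{t=N}^{2N}\epsilon_t\to0$. Unrolling gives $\Gamma_t\mathcal E_t\le\mathcal E_1+\sum_{j=1}^{t-1}\Gamma_{j+1}\epsilon_j$. Splitting the sum into dyadic blocks shows that it is $o(t^\alpha)$. Hence $\mathcal E_t\to0$. ∎

**Lemma 9.** $\delta_t=O(t^{-2})$ *and* $\|m_t\|=O(t^{-1})$.

*Proof.* Let $t$ be large. Write $v=v_{t+1}$, and let $\tilde m=\beta_{t+1}v$ be the proposed momentum. Both tend to zero by Lemma 8.

*Step 1: a corrected kinetic energy.* Lemma 2 gives
$$\delta_{t+1}=\delta_t-\langle g_t,v\rangle+O\big(\|g_t\|(\|m_t\|^2+\|g_t\|^2)\big).$$
Moreover, $\|v\|^2-\|m_t\|^2=2\eta_t\langle g_t,v\rangle-\eta_t^2\|g_t\|^2$. Since $g_t\to0$, these imply
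$$\delta_{t+1}+\frac{\|v\|^2}{2\eta_t}\le\delta_t+\frac{\|m_t\|^2}{2\eta_t}+C\|g_t\|\|m_t\|^2.$$
Define $\Phi_t(m)=\|m\|^2/(2\eta_t)-\Lambda G_{V^*,2}(m)$, where $\Lambda$ is a large constant. By Lemmas 1(ii) and 4,
$$\delta_{t+1}+\Phi_t(v)\le\delta_t+\Phi_t(m_t).\tag{17}$$

Put $\kappa=\alpha+1$, so that $2<\kappa<2\alpha$. We have $v=(1+\alpha/t)\tilde m$ and $\tilde m\to0$, and the corrector is homogeneous of degree three. Therefore $\Phi_t(\tilde m)\ge0$ and
$$\Phi_t(v)=\Big(1+\frac{2\alpha+o(1)}t\Big)\Phi_t(\tilde m)\ge\Big(1+\frac\kappa t\Big)\Phi_{t+1}(\tilde m).\tag{18}$$

*Step 2: the Lyapunov function.* Define
$$L_t(m)=\delta_t+\Phi_t(m)-\frac{2\kappa}\eta\cdot\frac{\langle m,\sigma\rangle}{t+\alpha}.$$
By (8) and $\delta(\omega_t)\ge\delta_{t+1}$,
$$\Big(1+\frac\kappa t\Big)\frac{\langle\tilde m,\sigma\rangle}{t+1+\alpha}=\frac{\langle v,\sigma\rangle}{t+\alpha}\ge\frac{\langle m_t,\sigma\rangle}{t+\alpha}+\frac{\eta\,\delta_{t+1}}{2t}.$$
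Combining this with (17) and (18) gives
$$(1+\kappa/t)\,L_{t+1}(\tilde m)\le L_t(m_t).\tag{19}$$
For all sufficiently small $m$, we also have
$$L_t(m)\ge\delta_t+\frac{\|m\|^2}{4\eta}-\frac{C\|m\|}t.\tag{20}$$

Let $M_t=t^2\max\{L_t(m_t),0\}$. By (20), it suffices to show that $M_t$ is bounded. Since $(1+1/t)^2\le1+\kappa/t$ for large $t$, (19) gives $M_{t+1}\le M_t$ whenever there is no restart at time $t+1$. This completes the proof if there are only finitely many restarts.

*Step 3: restarts.* Suppose that APG restarts infinitely often, and consider a restart at a large time $t+1$. Then $L_{t+1}(m_{t+1})=\delta_{t+1}$. By (20), there is a constant $C_*$ such that $t\|v\|\ge C_*$ implies $\delta_{t+1}\le L_{t+1}(\tilde m)$. In that case, (19) again gives $M_{t+1}\le M_t$.

Now suppose that $t\|v\|<C_*$. We claim that $X=t^2\delta_{t+1}$ is at most a constant. Let $t_0\le t$ be the time of the previous restart, which is also large, and let $N=t-t_0+1$. APG is monotone, so (16) gives $\|g_j\|\ge c\,\delta_{t+1}$ for $t_0\le j\le t$. At least half of these indices satisfy $j\ge t/2$. Pairing (10) with $\sigma$ therefore gives
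$$cN\delta_{t+1}\le\sum_{j=t_0}^t\frac{\Gamma_j}{\Gamma_t}\|g_j\|\le C\|v\|\le\frac Ct.$$
Thus $N\le Ct/X$.

Assume that $X$ exceeds a sufficiently large constant. Then $t_0\ge t/2$, so $\sum_{j=t_0}^t\|g_j\|\le C/t$. By (10), $\|v_{j+1}\|\le C/t$ for $t_0\le j\le t$. For these $j$, it follows that
$$\|\omega_j-\theta_{t+1}\|\le CN/t\le C/X.$$
With $\bar g=g(\theta_{t+1})$, Lemma 2 then gives $\|g_j-\bar g\|\le\|\bar g\|/3$. The vector $\tilde m$ is a positive combination of these $g_j$, so $\langle\bar g,\tilde m\rangle\ge\frac12\|\bar g\|\|\tilde m\|$. By Lemma 2 once more,
$$J(\theta_{t+1}+\tilde m)-J(\theta_{t+1})\ge\|\bar g\|\|\tilde m\|\big(\tfrac12-C\|\tilde m\|\big)\ge0.$$
This contradicts the restart and proves the claim.

In every case, $M_{t+1}\le\max\{M_t,C\}$ for large $t$. Hence $M_t$ is bounded. ∎

### C.2 The Logits and the Lower Bound

*Proof of Theorem 2.* We first absorb the momentum into a change of variables. For $t\ge1$, define
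$$\tau_t=\sum_{j\ge t}\ \prod_{i=t+1}^j\hat\beta_i,\qquad\xi_t=\theta_t+\tau_tm_t,\qquad\lambda_t=\tau_t\eta_t.$$
Then $1\le\tau_t\le\sum_{j\ge t}\Gamma_t/\Gamma_j\le Ct$ and $\tau_t=1+\hat\beta_{t+1}\tau_{t+1}$. By (4),
$$\xi_{t+1}=\theta_t+\tau_tv_{t+1}=\xi_t+\lambda_tg_t.$$
By Lemma 9, the vectors $\xi_t,\theta_t,\omega_t$ differ by $O(1)$, and $\lambda_tg_t=O(1/t)$.

Fix a state with $n=n_s\ge1$ and omit it from the notation. Let $Z_t=\sum_ae^{\xi_t(a)}$ and $y_t(a)=e^{-\xi_t(a)}$. Then
$$\pi_{\omega_t}(a)\asymp\frac1{y_t(a)Z_t},\qquad y_{t+1}(a)-y_t(a)=-(1+o(1))\,y_t(a)\lambda_tg_t(a).$$
By (8) and Lemma 9, there is $T$ such that for all $t\ge T$,
$$y_{t+1}(b)-y_t(b)\asymp\frac{\lambda_t}{Z_t}\quad(b\in\mathcal B_s),\qquad|y_{t+1}(a)-y_t(a)|\le\frac{C\lambda_t}{t^2Z_t}\quad(a\notin\mathcal B_s).\tag{21}$$

*Step 1: the set $\mathcal K_s$.* Every coordinate of $\xi_t$ is at most $\log Z_t$. By (3) and Lemma 9, each suboptimal coordinate is at most $\log Z_t-2\log t+C$. The coordinates have constant sum, so
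$$Z_t\ge c\,t^{2/|\mathcal A|}.\tag{22}$$
The second bound in (21) is therefore summable, and $y_t(a)$ converges for every optimal $a$.

Let $\mathcal K_s$ consist of the optimal actions with $y_t(a)\to0$, and let $k=|\mathcal K_s|$. For the other optimal actions, $\xi_t(a)$ is bounded. The suboptimal coordinates eventually decrease, while $Z_t\to\infty$. Hence $k\ge1$.

*Step 2: the suboptimal logits.* Let $Y_t=1+\sum_{j=T}^{t-1}\lambda_j/Z_j$. By (21), $y_t(b)\asymp Y_t$ for $b\in\mathcal B_s$. Since $y_{t+1}(b)/y_t(b)\to1$, this also gives $Y_{t+1}\le CY_t$.

Conservation of the sum yields $\sum_{a\in\mathcal K_s}\xi_t(a)=n\log Y_t+O(1)$. Hence $Z_t\ge cY_t^{n/k}$, and
$$Y_{t+1}^{1+n/k}-Y_t^{1+n/k}\le CY_t^{n/k}\frac{\lambda_t}{Z_t}\le Ct.$$
Thus $Y_t\le Ct^q$, where $q=2k/(k+n)<2$. Equivalently, $\xi_t(b)\ge-q\log t-C$ for $b\in\mathcal B_s$.

*Step 3: the logits in $\mathcal K_s$.* For $a\in\mathcal K_s$, summing (21) from $t$ to infinity gives
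$$y_t(a)\le C\sum_{j\ge t}\frac{Y_{j+1}-Y_j}{j^2}\le C\sum_{i\ge0}\frac{Y_{2^{i+1}t}}{(2^it)^2}\le Ct^{q-2}.$$
That is, $\xi_t(a)\ge(2-q)\log t-C$.

We have shown that every coordinate of $\xi_t-2u\log t$ at this state is bounded below. These coordinates have constant sum, because $\sum_au(s,a)=0$. They are therefore bounded, which proves (5).

Finally, $u(s,a)-u(s,b)=1$ for $a\in\mathcal K_s$ and $b\in\mathcal B_s$. Hence $\pi_{\theta_t}(b|s)\asymp t^{-2}$, and the bounds on the gap follow from (3). ∎

### C.3 The Leading Constant

*Proof of Theorem 3.*

*Step 1: restarts stop.* Only (S1) needs an argument. By assumption, all optimal actions at a given state have the same value of
$$Q^\theta(s,a)=Q^*(s,a)-\gamma\sum_{s'}\mathcal P(s'|s,a)\big(V^*(s')-V^\theta(s')\big).$$
When $\delta(\theta)$ is small, $A^\theta$ is negative on suboptimal actions. Since its mean under $\pi_\theta(\cdot|s)$ is zero, it is nonnegative on optimal actions. After a sufficiently late restart, every velocity is a nonnegative combination of gradients with this sign pattern. By Lemma 3, the restart test is then always passed. So there are finitely many restarts, and we take $t$ beyond the last one.

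*Step 2: rescaled dynamics.* Set $u(s,\cdot)=0$ when $n_s=0$, and define
$$w_t=t\,m_t,\qquad F_t=\eta t^2g_t,\qquad X_t=\eta t^2\delta_t.$$
These sequences are bounded by Lemma 9. From (4), Lemma 2 and $\eta_t=\eta+O(1/t)$, we obtain $F_{t+1}-F_t=O(1/t)$ and
$$\begin{aligned}\theta_{t+1}-\theta_t&=t^{-1}w_t+O(t^{-2}),\\w_{t+1}-w_t&=t^{-1}\big(F_t-(\alpha-1)w_t\big)+O(t^{-2}),\\X_{t+1}-X_t&=t^{-1}\big(2X_t-\langle F_t,w_t\rangle\big)+O(t^{-2}).\end{aligned}\tag{23}$$

Let $\nu=2/|\mathcal A|\le1$. At a state with $n_s\ge1$, the vector $u-\sigma$ is constant on $\mathcal K_s\cup\mathcal B_s$. Each remaining action has probability $O(t^{-\nu})$ by (22), and thus gradient $O(t^{-2-\nu})$ by (8). The gradient sums to zero at each state, so $\langle g_t,u-\sigma\rangle=O(t^{-2-\nu})$. Using (8) and $\delta(\omega_t)=\delta_t+O(t^{-3})$, we get
$$X_t=\langle F_t,u\rangle+O(t^{-\nu}).\tag{24}$$

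*Step 3: convergence.* Define
$$\mathcal H_t=X_t+\tfrac12\|w_t-2u\|^2+2(\alpha-1)\langle\theta_t-2u\log t,\,u\rangle.$$
This sequence is bounded by (5). By (23) and (24),
$$\begin{aligned}t(\mathcal H_{t+1}-\mathcal H_t)&=\big\langle-F_t+F_t-(\alpha-1)w_t+2(\alpha-1)u,\ w_t-2u\big\rangle+O(t^{-\nu})\\&=-(\alpha-1)\|w_t-2u\|^2+O(t^{-\nu}).\end{aligned}$$
Hence $\sum_t\|w_t-2u\|^2/t<\infty$.

The increments of $w_t$ are $O(1/t)$. So if $\|w_t-2u\|\ge\varepsilon$ for some $\varepsilon\in(0,1)$, the times in $[t,(1+c\varepsilon)t]$ contribute at least $c\varepsilon^3$ to this sum. That cannot happen for arbitrarily large $t$, and therefore $w_t\to2u$.

Next, fix $\zeta\in(0,1)$ and sum the second line of (23) over $[t,(1+\zeta)t]$. Since $F_t$ and $w_t$ have increments $O(1/t)$,
$$o(1)=\log(1+\zeta)\,\big(F_t-(\alpha-1)w_t+O(\zeta)\big).$$
Letting $t\to\infty$ and then $\zeta\to0$ gives $F_t\to2(\alpha-1)u$. By (24),
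$$X_t\to2(\alpha-1)\|u\|^2=2(\alpha-1)\sum_{s:\,n_s\ge1}\frac{k_sn_s}{k_s+n_s}.$$

If optimal actions are unique, then $k_s=1$, $n_s=|\mathcal A|-1$ and $\pi_{\theta_t}\to\pi^*$. Since $m_t\to0$, the limit of $F_t$ and (8) give, for every $b\in\mathcal B_s$,
$$t^2\,\pi_{\theta_t}(b|s)\,\Delta(s,b)\to\frac{2(\alpha-1)}{\eta\,|\mathcal A|\,D^{\pi^*}_\mu(s)}.$$
Substituting into (3) proves (6). ∎

## D. Failure of NAPG Under Weak Damping

*Proof of Proposition 1.* Since $\alpha\le1$, we have $\beta_{t+1}\ge t/(t+1)$.

*Step 1: a late crossing.* First run NAPG on arms $2$ and $3$ alone, from the logits $(-N,0)$. Let $y_t=\omega_t(2)-\omega_t(3)$. Then
$$g_t(2)=-g_t(3)=\frac{e^{y_t}}{2(1+e^{y_t})^2}>0,$$
so $y_t$ increases to infinity. Let $T$ be the first time with $y_T\ge0$. The gradients are bounded, so $T\to\infty$ as $N\to\infty$.

If $y_{T-1}\ge-1$, then $v_T(2)\ge\eta_{T-1}g_{T-1}(2)\ge c$. Otherwise, $1\le y_T-y_{T-1}\le4v_T(2)$. In both cases, $m_T(2)\ge c$ for all large $N$, with $c$ independent of $N$. Fix $N$ so that $Tm_T(2)>5$.

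*Step 2: the optimal arm never catches up.* Now include arm $1$, with initial logit $-M$. Put
$$x_t=\omega_t(2)-\omega_t(1),\qquad p_t=m_t(2)-m_t(1),\qquad\varepsilon=e^{-x_T}.$$
As $M\to\infty$, the first $T$ iterates of arms $2$ and $3$ converge to those of Step 1, while $m_T(1)\to0$ and $\varepsilon\to0$. We may thus assume that $Tp_T\ge5$ and that $\varepsilon$ is as small as we wish.

Since $A^\theta(1)\le1$ and $A^\theta(2)\ge-\pi_\theta(1)$, we have $g_t(2)-g_t(1)\ge-2e^{-x_t}$. We prove by induction that, for all $t\ge T$,
$$tp_t\ge4,\qquad e^{-x_t}\le2\varepsilon\Big(\frac{T+1}{t+1}\Big)^4.\tag{25}$$
Both bounds hold at time $T$. Assume that they hold up to time $t$. For small $\varepsilon$ and $T\le j\le t$, we then have $p_j-2\eta e^{-x_j}>0$. So (4) gives
$$(j+1)p_{j+1}\ge jp_j-2\eta je^{-x_j},\qquad x_{j+1}-x_j\ge p_{j+1}-2\eta e^{-x_j}.$$
Summing the first inequality gives $(t+1)p_{t+1}\ge5-C\varepsilon\ge4$, where $C$ depends only on $\eta$ and $T$. Summing the second then gives
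$$x_{t+1}\ge x_T+4\log\frac{t+2}{T+1}-C\varepsilon.$$
For $C\varepsilon\le\log2$, this proves (25) at time $t+1$.

Hence $\pi_{\omega_t}(1)\le e^{-x_t}\to0$. Since $\theta_{t+1}-\omega_t$ is bounded, $\pi_{\theta_t}(1)\to0$ as well. ∎
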